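# The incompatibility of probability and moment matching priors on nondegenerate one-sided truncated exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a one-sided truncated exponential family, the probability and moment matching conditions for the truncation parameter are Lie derivatives along the same vector field. We ask whether one prior can serve both purposes. We prove a trade-off for arbitrary priors, which may be non-smooth and may depend on the sample size $n$. On a small open set, the uniform coverage error at scale $n^{-1}$ and the uniform error of the posterior mean at scale $n^{-2}$, suitably normalized, have a sum asymptotically at least $\sup|\Delta|$. Here $\Delta$ is an explicit function of the model. The bound is attained for truncated exponential distributions.

Suppose that the Wronskian of the derivatives of the canonical statistics is nonzero on a dense set, as it is for analytic statistics. Then $\Delta$ vanishes on no open set. Moreover, no two of the $2(d+1)$ matching equations for the $d+1$ parameters have a common local solution, with two exceptions. The moment matching equations for the natural parameters are compatible. So are the two probability matching equations when $d=1$ and the canonical statistic is exponentially distributed up to shift and sign. Finally, we construct a non-exponential truncated family on which one prior solves both equations for the truncation parameter.

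**Keywords:** Bayesian statistics, truncated exponential family, probability matching prior, moment matching prior, lower bound

**MSC Classification:** Primary 62F15; Secondary 62B11

## 1 Introduction

A noninformative prior is often selected by requiring some feature of the posterior to agree with a frequentist benchmark. Different features lead to different priors, so it is useful to know when one prior can meet several requirements.

Probability matching asks that posterior quantiles be approximate confidence limits (Welch and Peers, 1963; Datta and Mukerjee, 2004). Moment matching asks that the posterior mean agree with the maximum likelihood estimator (MLE) to higher order (Ghosh and Liu, 2011). In a regular one-parameter exponential family there is no conflict, since the Jeffreys prior meets both criteria for the natural parameter. With several parameters, the probability matching equations for different components need not have a common solution. Peers (1965) and Datta (1996) study this question for regular models.

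For models with parameter-dependent support, Ghosal (1999) and Hashimoto (2019) derived the two matching equations in the presence of one regular parameter. Yoshioka and Tanaka (2025) treated truncated families with $d$ regular parameters. On a one-sided truncated exponential family (oTEF), they found that each equation for the truncation parameter $\gamma$ makes the ratio of the prior to a volume element constant along one vector field $\chi$. The two volume elements differ. This alone does not exclude a common solution, because their ratio could be constant along $\chi$. Also, the equations say nothing about priors that are rough or that vary with the sample size.

We determine how far this unification can be taken. There are three main results.

1. On every smooth oTEF, the local uniform errors of the two types of matching obey a lower bound for every sequence of priors (Theorem 1). The bound is attained for truncated exponential distributions.
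2. Under a Wronskian condition that covers all analytic canonical statistics, we find all compatible pairs of matching equations (Theorem 3). No probability matching equation is compatible with any moment matching equation, and no prior solves the moment matching equations for the whole parameter. In particular, the lower bound is positive on every open set.
3. The exponential structure cannot be dropped. There is a truncated family with one regular parameter on which a single prior solves both equations for $\gamma$ (Theorem 5).

For a fixed smooth prior, the identity behind Theorem 1 is the difference of two expansions in the papers cited above. Our contribution is its validity for arbitrary priors and the proof that the difference does not vanish. We recover the posterior distribution from the posterior mean by the familiar inversion formula for mean residual life. Ma and Balakrishnan (2000) earlier recovered the prior from the posterior mean in the exponential location model. The example uses the hazard rate description of the score, as in Efron and Johnstone (1990).

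Section 2 fixes the notation and recalls the matching equations. Sections 3, 4 and 5 present the three results, and Section 6 discusses their scope. The proofs of the theorems are in the appendices.

## 2 One-sided truncated exponential family

Let $\Theta\subset\mathbb R^d$ be open, with $d\ge1$, and let $I=(I_1,I_2)$. Let $F=(F_1,\dots,F_d)$ and $M$ be smooth on $I$. The oTEF has densities

$$
p(x;\theta,\gamma)=\exp\{\theta\cdot F(x)+M(x)-\psi(\theta,\gamma)\}\,\mathbb 1_{[\gamma,I_2)}(x),\qquad(\theta,\gamma)\in\Theta\times I .
$$

Write $\partial_i=\partial/\partial\theta^i$. We assume that $\psi$ is finite and that $g=(\partial_i\partial_j\psi)$ is positive definite. Put

$$
\begin{gathered}
c=-\partial_\gamma\psi=p(\gamma;\theta,\gamma),\qquad \eta=\mathrm E F(X),\qquad v=F(\gamma)-\eta,\\
D=\det g,\qquad T_{ijk}=\partial_i\partial_j\partial_k\psi,\qquad \ell=\theta\cdot F'(\gamma)+M'(\gamma).
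\end{gathered}
$$

The function $c(\theta,\cdot)$ is the hazard rate. Indices are raised with $g^{-1}$ and repeated indices are summed, except that $g^{ii}$ denotes one diagonal entry. We write $|v|^2=v_iv^i$.

The pair $(\eta,\gamma)$ is a coordinate system with open range $H$. Its commuting coordinate vector fields are

$$
\partial^i=\partial/\partial\eta_i=g^{ij}\partial_j,\qquad \chi=\partial_\gamma+c\,v^i\partial_i .
$$

The Legendre transform $\varphi=\theta\cdot\eta-\psi$ satisfies $\chi\varphi=c$ and $\partial^i\partial^j\varphi=g^{ij}$. Direct differentiation gives

$$
\partial^ic=cv^i,\qquad \partial^iv_j=-\delta^i_j,\qquad \partial^kg^{ij}=-T^{ijk},\qquad \chi g^{ij}=\partial^i\partial^jc, \tag{1}
$$

$$
\begin{aligned}
\chi\log c&=\ell+c(1+|v|^2),\\
\chi\log D&=-g_{ij}\partial^i\partial^jc=c\,(d-|v|^2+g_{ij}T^{ijk}v_k).
\end{aligned}\tag{2}
$$

Let $\pi$ be a positive smooth prior density with respect to $d\theta\,d\gamma$. The probability matching (PM) and moment matching (MM) equations of Yoshioka and Tanaka (2025) are

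$$
\begin{aligned}
(\mathrm{PM}_\gamma)\quad&\chi\log\frac{\pi}{cD}=0,&\qquad(\mathrm{PM}_i)\quad&\partial^i\log\frac{\pi}{D\sqrt{g^{ii}}}=0,\\
(\mathrm{MM}_\gamma)\quad&\chi\log\frac{\pi}{c^2\sqrt D}=0,&(\mathrm{MM}_i)\quad&\partial^i\log\frac{\pi}{c\sqrt D}=0 .
\end{aligned}
$$

The subscript $i$ refers to the parameter $\theta^i$. The left column is from their Section 5. Equation $(\mathrm{PM}_i)$ is their Theorem 2, rewritten using $\partial_jg^{ij}=-\partial^i\log D$. Equation $(\mathrm{MM}_i)$ is the $i$th component of the condition in their Appendix C.

The two equations for $\gamma$ differ by $c\Delta$, where

$$
\Delta:=\frac1c\,\chi\log\frac{c}{\sqrt D}=\frac{\partial_\gamma c}{c^2}+\frac{3|v|^2-d-g_{ij}T^{ijk}v_k}{2}. \tag{3}
$$

We call $F$ *nondegenerate* if $\det(F',F'',\dots,F^{(d)})\ne0$ on a dense subset of $I$. Every real analytic $F$ is nondegenerate, since $g>0$ makes $F_1',\dots,F_d'$ linearly independent.

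**Example 1** (Truncated exponential distributions). Let $p=\lambda e^{-\lambda(x-\gamma)}$ for $x\ge\gamma$, with $\theta=-\lambda<0$ and $I=\mathbb R$. Then $c=\lambda$, $D=\lambda^{-2}$ and $\Delta=2$.

**Example 2** (Truncated normal distributions). With unit variance, $F(x)=x$ and $M(x)=-x^2/2$. With unknown variance, $F(x)=(x,x^2)$ and $M=0$. Both statistics are nondegenerate.

## 3 A lower bound for arbitrary priors

For an i.i.d. sample, let $Y=\min_kX_k$ and $\bar F=n^{-1}\sum_kF(X_k)$. The posterior depends only on $(\bar F,Y)$. When this pair lies in $H$, it is the MLE of $(\eta,\gamma)$. In this section, functions on the model are written in the coordinates $(\eta,\gamma)$.

Let $W$ be the product of an open ball and an open interval, with compact closure in $H$. Let $\Pi_n$ be any Borel measures on $\Theta\times I$. We require only that, for every value $(x,y)\in W$ of $(\bar F,Y)$, the posterior is proper and $\gamma$ has a finite posterior mean $\hat\gamma_n(x,y)$. Let $L_{n,\alpha}$ be the lower posterior $\alpha$-quantile of $\gamma$, defined arbitrarily if the posterior is not proper.

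Moment matching compares $\hat\gamma_n$ with the bias-adjusted MLE $\hat\gamma^*=y-1/\{nc(x,y)\}$. We normalize the two errors as

$$
e_n(x,y)=n^2c(x,y)\,(\hat\gamma_n-\hat\gamma^*),\qquad
b_n(\alpha;\eta,\gamma)=\frac{n\{P_{\eta,\gamma}(\gamma<L_{n,\alpha})-\alpha\}}{\alpha\log(1/\alpha)} .
$$

**Theorem 1.** *Suppose that $\sup_W|e_n|$ is bounded in $n$. Then, for all probability densities $a\in C_c^\infty(0,1)$ and $f\in C_c^\infty(W)$,*

$$
\lim_{n\to\infty}\int_Wf\left\{\int_0^1a\,b_n\,d\alpha-e_n\right\}d\eta\,d\gamma=\int_Wf\Delta\,d\eta\,d\gamma. \tag{4}
$$

*Without the boundedness assumption, for every compact interval $A\subset(0,1)$ of positive length,*

$$
\liminf_{n\to\infty}\Big\{\sup_{A\times W}|b_n|+\sup_W|e_n|\Big\}\ge\sup_W|\Delta|. \tag{5}
$$

The proof is in Appendix A. It does not use the matching equations or any smoothness of the prior. By (4), a prior can move the discrepancy $\Delta$ from one criterion to the other, but it cannot remove it.

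**Example 1** (continued). Take the prior $\lambda^k\,d\lambda\,d\gamma$. The posterior distribution function of $\gamma$ is $\{(x-y)/(x-\gamma)\}^{n+k}$ for $\gamma\le y$. The ratio $(\bar F-Y)/(\bar F-\gamma)$ has the $\mathrm{Beta}(n-1,1)$ distribution. Hence

$$
P(\gamma<L_{n,\alpha})=\alpha^{(n-1)/(n+k)},\qquad e_n=\frac{n(k-1)}{n+k-1}.
$$

Thus $b_n\to k+1$ and $e_n\to k-1$. Equality holds in (5) for every $k\in[-1,1]$, so the whole trade-off is attained.

For a large class of models, the bound has a universal size.

**Proposition 2.** *Let $d=1$ and $F(x)=x$. If every hazard rate $c(\theta,\cdot)$ is nondecreasing, in particular if $M$ is concave, then $\Delta>1$ everywhere.*

*Proof.* The positive variable $Z=(X-\gamma)/\sqrt g$ has variance one. Let $r$ be its mean and $\varrho$ its skewness. By (3),

$$
\Delta=\partial_\gamma c/c^2+(3r^2-1+r\varrho)/2 .
$$

The Cauchy–Schwarz inequality $\mathrm EZ\,\mathrm EZ^3>(\mathrm EZ^2)^2$ reads $r\varrho>1-r^2$. Therefore $\Delta>r^2$. A life distribution with nondecreasing hazard rate has coefficient of variation at most one (Barlow and Proschan, 1975), so $r\ge1$. ∎

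**Example 2** (continued). Proposition 2 applies to the model with unit variance. Suppose that a sequence of priors satisfies $\hat\gamma_n-\hat\gamma^*=o(n^{-2})$ uniformly on $W$. Then $\sup_{A\times W}|b_n|>1$ for all large $n$.

## 4 The compatible pairs of matching equations

We now show that the right-hand side of (5) is positive when $F$ is nondegenerate. The same argument settles every other pair of equations.

**Theorem 3.** *Let $F$ be nondegenerate, and let $U\subset\Theta\times I$ be nonempty and open. Two distinct equations among the $2(d+1)$ matching equations have a common positive smooth solution on $U$ if and only if one of the following holds.*

*(i) They are $(\mathrm{MM}_i)$ and $(\mathrm{MM}_j)$ for two natural parameters.*

*(ii) $d=1$, they are $(\mathrm{PM}_\gamma)$ and $(\mathrm{PM}_1)$, and at every point of $U$ either $F(X)-F(\gamma)$ or its negative is exponentially distributed.*

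*A common solution is $c\sqrt D$ in case (i) and $cD$ in case (ii).*

The proof is in Appendix B. It is local, so $\Theta$ may be arbitrarily small and no further tail condition is needed.

If $\Delta$ vanished on an open set, then $cD$ would solve both equations for $\gamma$ there. Theorems 1 and 3 therefore give the following.

**Corollary 4.** *Let $F$ be nondegenerate. Then $\Delta$ vanishes on no nonempty open set. For $A$, $W$ and priors as in Section 3, it is impossible that both*

$$
\sup_{A\times W}|P_{\eta,\gamma}(\gamma<L_{n,\alpha})-\alpha|=o(n^{-1})
\qquad\text{and}\qquad
\sup_W|\hat\gamma_n-\hat\gamma^*|=o(n^{-2}).
$$

Moment matching depends on the parametrization, but reparametrizing $\gamma$ does not help. Applying an increasing diffeomorphism to the data and to $\gamma$ produces another oTEF with nondegenerate $F$.

The function $\Delta$ can vanish on a hypersurface. For the Pareto densities $\lambda\gamma^\lambda x^{-\lambda-1}$, formula (3) gives $\Delta=2-1/\lambda$.

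**Example 1** (continued). The prior $1/\lambda$ solves both probability matching equations. The other five pairs are incompatible.

**Example 2** (continued). With unknown variance there are six equations and fifteen pairs. Only the pair $(\mathrm{MM}_1)$, $(\mathrm{MM}_2)$ is compatible, even locally.

## 5 A truncated family with a common matching prior

A general one-sided truncated family (oTF) has densities $q(x;\theta)e^{-\psi(\theta,\gamma)}\mathbb 1_{[\gamma,I_2)}(x)$ with $q>0$. Let $d=1$ and $c=-\partial_\gamma\psi$. Let $g$ be the Fisher information for $\theta$, and put $v=\partial_\theta\log c$ and $\chi=\partial_\gamma+(cv/g)\partial_\theta$. The probability and moment matching equations for $\gamma$ are, respectively,

$$
\partial_\gamma\Big(\frac\pi c\Big)+\partial_\theta\Big(\frac{\pi v}{g}\Big)=0,\qquad
\chi\log\frac{\pi}{c^2}+\frac{\partial_\theta^2c}{2g}+\frac{cv}{2g^2}\,\mathrm E[\partial_\theta^3\log p]=0 \tag{6}
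$$

(Yoshioka and Tanaka, 2025, Theorems 2 and 3 and Appendix B).

**Theorem 5.** *There are $\delta>0$ and an identifiable real analytic oTF on $\Theta\times I=(-\delta,\delta)\times(0,\infty)$, with bounded score for $\theta$ and $g>0$, on which one positive, proper, analytic prior solves both equations in (6) everywhere.*

Appendix C constructs this family from its hazard rate. By Theorem 3 it is not an oTEF.

## 6 Concluding remarks

The two matching equations for the truncation parameter share a vector field, but on a nondegenerate oTEF they never share a solution. The obstruction persists, in the form (5), for rough priors and for priors that depend on $n$. Since it can disappear on a general oTF, it is a consequence of exponential structure and not of truncation alone.

Theorem 1 measures both errors uniformly on an open set, and it does not cover priors that depend on the data. Theorems 3 and 5 concern the matching equations. We have not treated smooth statistics whose Wronskian vanishes on an interval, and the construction in Theorem 5 is given only for $d=1$.

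## Appendix A. Proof of Theorem 1

It suffices to prove (4), also along subsequences. Indeed, if the left-hand side of (5) is finite, pass to a subsequence attaining it. Then apply (4) with $a$ supported in $A$ and $f$ concentrated near an arbitrary point of $W$.

Assume that $|e_n|\le K$ on $W$ and that $n>2K$. Put $e_n=0$ outside $W$.

### A.1 The posterior in terms of its mean

Define

$$
\Lambda(x,t)=\int\mathbb 1\{\gamma\le t\}\,e^{n\{\theta\cdot x-\psi(\theta,\gamma)\}}\,d\Pi_n,\qquad N(x,t)=\int_{-\infty}^t\Lambda(x,s)\,ds .
$$

Given $(\bar F,Y)=(x,y)$, the posterior distribution function of $\gamma$ at $t\le y$ is $\Lambda(x,t)/\Lambda(x,y)$. Hence $y-\hat\gamma_n=N(x,y)/\Lambda(x,y)$, that is,

$$
\frac N\Lambda=\frac{1-e_n/n}{nc}\quad\text{on }W .
$$

The function $N(x,\cdot)$ is positive and absolutely continuous there, with derivative $\Lambda$ almost everywhere. Thus

$$
\partial_t\log N=\frac{nc}{1-e_n/n}\ \text{ a.e.},\qquad \log\Lambda=\log N+\log(nc)-\log(1-e_n/n).
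$$

For $(x,\gamma),(x,y)\in W$ with $\gamma\le y$, integration gives

$$
\log\frac{\Lambda(x,y)}{\Lambda(x,\gamma)}=n\int_\gamma^yc(x,t)\,dt+\log\frac{c(x,y)}{c(x,\gamma)}+\frac{R_n}{n}+O\Big(\frac{y-\gamma}{n}+\frac1{n^2}\Big), \tag{7}
$$

where

$$
R_n=n\int_\gamma^yc(x,t)e_n(x,t)\,dt+e_n(x,y)-e_n(x,\gamma).
$$

### A.2 Expansion of the coverage probability

Let the true parameter $(\eta,\gamma)$ range over the support of $f$. The estimates in this subsection are uniform there, and functions without arguments are evaluated at the true parameter. We write $\tilde O$ for a bound up to powers of $\log n$.

Put $\delta=\bar F-\eta$ and $V=n\{\psi(\theta,\gamma)-\psi(\theta,Y)\}$. Then $V$ is exactly standard exponential. Given $Y$, the other $n-1$ observations are i.i.d. from $P_{\theta,Y}$. Let

$$
\Omega_n=\{V\le\log^2n,\ |\delta|\le n^{-1/2}\log n\}.
$$

Since $F(X)$ has locally uniform exponential moments, the complement of $\Omega_n$ has probability smaller than any power of $n^{-1}$. The same holds conditionally on $Y$ when $V\le\log^2n$.

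Let $V_n$ be the left-hand side of (7) at $(x,y)=(\bar F,Y)$. On $\Omega_n$, we have $\gamma<L_{n,\alpha}$ if and only if $V_n>\log(1/\alpha)$. Define

$$
\zeta(u)=\int_0^1\frac{a(\alpha)\,\mathbb 1\{u>\log(1/\alpha)\}}{\alpha\log(1/\alpha)}\,d\alpha .
$$

Then $\zeta'(u)=a(e^{-u})/u$ is smooth with compact support in $(0,\infty)$, and $\mathrm E[V\zeta'(V)]=1$. Moreover,

$$
\int_0^1a\,b_n\,d\alpha=n\,\mathrm E[\zeta(V_n)-\zeta(V);\Omega_n]+o(1). \tag{8}
$$

The variable $V$ is $n$ times the integral of $c$ from $\gamma$ to $Y$ at fixed $\theta$. The integral in (7) is taken at fixed expectation parameter $\bar F$. Using (1) and $\chi c-\partial_\gamma c=c^2|v|^2$, Taylor expansion on $\Omega_n$ gives

$$
V_n-V=Vv^i\delta_i+V\frac{\partial^i\partial^jc}{2c}\delta_i\delta_j+\frac1n\Big\{\frac{|v|^2V^2}{2}+\frac{V\chi c}{c^2}+R_n\Big\}+\tilde O(n^{-3/2}).
$$

At fixed $\theta$ we have $\partial_\gamma\eta=-cv$. Since the minimum contributes $F(Y)/n$ to $\bar F$, it follows on $\{V\le\log^2n\}$ that

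$$
\mathrm E[\delta\mid Y]=\frac{(1-V)v}{n}+\tilde O(n^{-2}),\qquad \mathrm E[\delta\delta^\top\mid Y]=\frac gn+\tilde O(n^{-2}).
$$

Combining these formulas with (2) and (3), we obtain

$$
\begin{aligned}
\mathrm E[V_n-V-R_n/n;\Omega_n\mid Y]&=\frac Vn\{\Delta+|v|^2(1-V/2)\}+\tilde O(n^{-3/2}),\\
\mathrm E[(V_n-V)^2;\Omega_n\mid Y]&=\frac{|v|^2V^2}{n}+\tilde O(n^{-3/2}).
\end{aligned}
$$

Expand $\zeta$ to second order in (8). The terms containing $|v|^2$ cancel, because

$$
\mathrm E\big[(V-V^2/2)\zeta'(V)+V^2\zeta''(V)/2\big]=\tfrac12\int_0^\infty\big(u^2e^{-u}\zeta'(u)\big)'\,du=0 .
$$

Therefore

$$
\int_0^1a\,b_n\,d\alpha=\Delta+\mathrm E[\zeta'(V)R_n;\Omega_n]+o(1). \tag{9}
$$

### A.3 Averaging the remainder

Put $U=nc(Y-\gamma)$. We first show that, at each fixed parameter, $(\sqrt n\,\delta,U)$ converges in total variation to $N(0,g)\otimes\mathrm{Exp}(1)$.

The density of $U$ converges pointwise. It is therefore enough to treat the conditional law of $\sqrt n\,\delta$ given $U=u$, which converges weakly to $N(0,g)$ by Lindeberg's theorem.

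Fix $\gamma_1\in(\gamma,I_2)$. Condition further on which observations exceed $\gamma_1$ and on the values of the others. The observations above $\gamma_1$ are i.i.d. from the fixed law $P_{\theta,\gamma_1}$, and their proportion tends in probability to some $p>0$. Since $g(\theta,\gamma_1)>0$, there are $d$ points above $\gamma_1$ at which the values of $F'$ are independent. So a sum of $d$ copies of $F(X)$ has an absolutely continuous component.

Prokhorov's theorem states that this property and finite covariance imply the central limit theorem in total variation (see Bally and Caramellino, 2016, for $\mathbb R^d$). Thus the law of $\sqrt n\,\delta$ given $U=u$ is within $o(1)$ in total variation of that of $\xi_n+\xi'$, where $\xi'\sim N(0,p\,g(\theta,\gamma_1))$ is independent of $\xi_n$. Characteristic functions show that $\xi_n$ converges weakly. The densities of $\xi_n+\xi'$ then converge pointwise, and Scheffé's lemma proves the claim.

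On $\Omega_n$, the variable $\zeta'(V)R_n$ differs by a uniform $o(1)$ from the bounded variable

$$
\zeta'(U)\left\{U\int_0^1e_n\Big(\bar F,\gamma+\frac{tU}{nc}\Big)dt+e_n\Big(\bar F,\gamma+\frac{U}{nc}\Big)-e_n(\bar F,\gamma)\right\}. \tag{10}
$$

Take its expectation and integrate against $f$. By the claim and dominated convergence, we may replace $(\sqrt n\,\delta,U)$ by $(g^{1/2}\xi,V)$, where $\xi$ is standard normal and independent of $V$. For fixed $\xi$, $V$ and $t$, the map

$$
(\eta,\gamma)\mapsto\big(\eta+n^{-1/2}g^{1/2}\xi,\ \gamma+tV/(nc)\big)
$$

tends to the identity in $C^1(\overline W)$. It pushes $f$ forward to a density that converges to $f$ in $L^1$. As $|e_n|\le K$, each occurrence of $e_n$ in (10) therefore integrates to $\int fe_n+o(1)$. The last two terms cancel, and

$$
\int f\,\mathrm E[\zeta'(V)R_n;\Omega_n]=\mathrm E[V\zeta'(V)]\int fe_n+o(1)=\int fe_n+o(1).
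$$

Together with (9), this proves (4). ∎

## Appendix B. Proof of Theorem 3

Sufficiency in case (i) is clear. In case (ii) we have $v^2=g$ and $T_{111}=-2gv$, so $\partial_1\log(c^2D)=2v+T_{111}/g=0$. Since $g^{11}=1/D$, the prior $cD$ solves both equations.

For necessity, note that each equation has the form $\mathcal X\log(\pi/\pi_1)=0$ for a coordinate vector field $\mathcal X$. If also $\mathcal X'\log(\pi/\pi_2)=0$, then

$$
\mathcal X\mathcal X'\log(\pi_1/\pi_2)=0,\qquad\text{and}\qquad \mathcal X\log(\pi_1/\pi_2)=0\ \text{ if }\mathcal X=\mathcal X'. \tag{11}
$$

These are algebraic identities among the moments of the model. We show that they persist in a formal limit in which the distribution concentrates near one point, and we evaluate them there.

### B.1 Passage to formal power series

Let $m=(m_\beta)$ be the moments $m_\beta=\mathrm E F(X)^\beta$ up to some fixed order. Let $P(c,m,\ell;\gamma)$ be a polynomial in $(c,m,\ell)$ whose coefficients are smooth functions of $\gamma$. Suppose that it vanishes on the model near $(\theta_0,\gamma_0)$.

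Subtract constants so that $F(\gamma_0)=0$ and $M(\gamma_0)=0$. Fix $w\in\mathbb R^d$ and put $\theta=\theta_0+sw$ and $\gamma=\gamma_0+y$. The Taylor series in $y$ of $E=\exp\{\theta\cdot F(\gamma)+M(\gamma)\}$ belongs to $\mathbb R[s][[y]]$. Let $r$ be the degree of $P$ in $(c,m)$, and define the homogenization

$$
P^h(E,Z,\ell;\gamma)=Z_0^r\,P\big(E/Z_0,(Z_\beta/Z_0)_\beta,\ell;\gamma\big).
$$

From now on, smooth functions of $\gamma$ are identified with their Taylor series at $\gamma_0$ whenever they occur in formal identities.

**Lemma 6.** *There are elements $u_\beta$ of the algebraic closure of $\mathbb C(s)$ such that, with $Z_\beta=u_\beta-\int_0^yF^\beta E\,dy$, we have $P^h(E,Z,\ell;\gamma)=0$ as a formal power series in $y$.*

*Proof.* Treat the $u_\beta$ as unknowns. The coefficients of the series are polynomials $p_k(s,u)$. For every small real $s$ they have a common zero, namely $u_\beta=\int_{\gamma_0}^{I_2}F^\beta e^{\theta\cdot F+M}dx$.

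If they generated the unit ideal of $\mathbb C(s)[u]$, clearing denominators would express a nonzero polynomial in $s$ as a combination of the $p_k$ over $\mathbb C[s,u]$. That polynomial would vanish for all small real $s$, which is impossible. The Nullstellensatz gives the result. ∎

Below we take $s$ to be a nonconstant Laurent polynomial in a variable $\varepsilon$. By Puiseux's theorem, the $u_\beta$ may then be taken in $\mathbb C((\varepsilon^{1/q}))$ for some integer $q$.

### B.2 The case $d\ge2$

**Choice of the point.** Where the Wronskian is nonzero, let $A_0(\gamma)$ be the inverse of the matrix with columns $F^{(k)}(\gamma)/k!$, $1\le k\le d$. Let $\nu(\gamma)$ be its last row. Differentiating the relations that define $\nu$ gives, for $k\ge0$ and $l\ge1$,

$$
\nu^{(k)}\cdot F^{(l)}=0\quad(k+l<d),\qquad \nu^{(k)}\cdot F^{(l)}=(-1)^kd!\quad(k+l=d).
$$

So $\nu,\nu',\dots,\nu^{(d-1)}$ are independent, and no component of $\nu$ vanishes on an interval. Choose $(\theta_0,\gamma_0)\in U$ such that the Wronskian and all components of $\nu$ are nonzero at $\gamma_0$. With $A_0=A_0(\gamma_0)$ and $F(\gamma_0)=0$,

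$$
A_0F(\gamma_0+y)=(y,y^2,\dots,y^d)^\top+O(y^{d+1}).
$$

**A Gaussian limit.** Let $w$ be $-1/2$ times the second row of $A_0$. Put $s=\varepsilon^{-2}$ and $y=\varepsilon z$. Then

$$
E=GS,\qquad G=e^{-z^2/2},\qquad S\in1+\varepsilon\,\mathbb R[z][[\varepsilon]],\qquad \ell=-z/\varepsilon+O(1).
$$

Let $\Phi=\int_0^zG\,dz$. Let $\langle\cdot\rangle$ denote standard normal expectation in $z$, applied to each coefficient in $\varepsilon$. For a polynomial $p$, integration by parts gives $\int_0^zpG\,dz=\langle p\rangle\Phi+\tilde pG+\text{const}$ with a polynomial $\tilde p$. Hence

$$
Z_\beta=-\varepsilon\langle F^\beta S\rangle\Phi+p_\beta G+u'_\beta,
$$

where $p_\beta\in\mathbb R[z][[\varepsilon]]$ and $u'_\beta\in\mathbb C((\varepsilon^{1/q}))$.

The functions $z,G,\Phi$ are algebraically independent over $\mathbb C$. Indeed, $G$ is transcendental over $\mathbb C(z)$, and $\Phi$ is not elementary by Liouville's theorem (Rosenlicht, 1972). Thus each coefficient in $\varepsilon$ of the identity in Lemma 6 is a polynomial identity in three independent variables. Set $G=0$ and take the coefficient of $\Phi^r$. The unknown constants $u'_\beta$ disappear, and we get

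$$
P(0,\mu,\ell;\gamma_0+\varepsilon z)=0,\qquad \mu_\beta=\langle F^\beta S\rangle/\langle S\rangle . \tag{12}
$$

Let $h=(h_1,\dots,h_d)^\top$ be the orthonormal Hermite polynomials. Write $h=L(z,\dots,z^d)^\top+\text{const}$ with $L$ lower triangular, and put

$$
A=L\,\mathrm{diag}(\varepsilon^{-1},\dots,\varepsilon^{-d})\,A_0 .
$$

Replace $F$ by $AF$. The cumulants computed from $\mu$ become power series in $\varepsilon$. At $\varepsilon=0$,

$$
g=\mathrm{Id},\qquad v=h(z),\qquad T_{klm}=\langle h_kh_lh_m\rangle,\qquad \varepsilon F'=h'(z). \tag{13}
$$

The coordinate vector $\mathbf e_i$ of $\eta$-space becomes $A\mathbf e_i$. Since $\nu_i(\gamma_0)\ne0$, this is a nonzero scalar multiple of $\mathbf e_d+O(\varepsilon)$, for every $i$.

In particular, $D$ and the $g^{ii}$ are nonzero at $\mu$. So (12) also applies to identities with powers of $D$ and $g^{ii}$ in the denominator. The expressions evaluated below are complete contractions of tensors and coordinate vectors, and they may be computed after the change of basis.

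**The pairs of equations.** Let $\mathcal R$ be the ring of polynomials in $(c,m)$ with coefficients smooth in $\gamma$, divided by powers of $D$ and the $g^{ii}$. Each $\partial^i$ preserves $\mathcal R$ and $c\mathcal R$. By (1) and (2),

$$
\chi\log c\in\ell+c\mathcal R,\qquad \chi\log D\in c\mathcal R,\qquad \chi\log g^{ii}\in c\mathcal R .
$$

The substitution (12) annihilates $c\mathcal R$. There are five cases.

1. *$(\mathrm{PM}_\gamma,\mathrm{MM}_\gamma)$.* Here (11) gives $\ell\in c\mathcal R$. This contradicts $\ell=-z/\varepsilon+O(1)$.

2. *$(\mathrm{PM}_\gamma,\mathrm{PM}_i)$, $(\mathrm{MM}_\gamma,\mathrm{PM}_i)$, $(\mathrm{MM}_\gamma,\mathrm{MM}_i)$ or $(\mathrm{PM}_i,\mathrm{MM}_i)$.* In each pair, $\pi_1/\pi_2$ contains a nonzero power of $c$. Use (11), and for the last pair apply $\chi$ to it. We get $\partial^i\ell=g^{ij}F_j'\in c\mathcal R$. Then (12) and (13) give $h_d'=0$, which is false.

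3. *$(\mathrm{PM}_i,\mathrm{MM}_j)$ with $i\ne j$.* Applying $\chi$ to (11) gives $\partial^i\partial^j\ell=-T^{ijk}F_k'\in c\mathcal R$. Hence $\sum_k\langle h_d^2h_k\rangle h_k'=0$. The $h_k'$ are independent and $\langle h_d^2h_2\rangle=\sqrt2\,d$, so this is false.

4. *$(\mathrm{PM}_\gamma,\mathrm{MM}_i)$.* Here $c^{-1}\partial^i\chi\log D=0$. By (1) and (2), this expression is $-v^i|v|^2$ plus terms of degree at most two in $v$, whose coefficients are built from cumulants. In the limit (13) it becomes $-h_d\sum_kh_k^2$ plus a polynomial of degree at most $2d$. The first term has degree $3d$, which is a contradiction.

5. *$(\mathrm{PM}_i,\mathrm{PM}_j)$ with $i\ne j$.* For constant vectors $a,b$, put $\partial_a=a_k\partial^k$, $(v,a)=v^ka_k$ and $|a|^2=g^{kl}a_ka_l$. Define
$$
B(a,b)=\frac1c\,\partial_a\partial_b\left\{\frac{\partial_a^2c}{|a|^2}-\frac{\partial_b^2c}{|b|^2}\right\}.
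$$
Applying $\chi$ to (11) and using $\chi g^{kl}=\partial^k\partial^lc$ gives $B(\mathbf e_i,\mathbf e_j)=0$. The function $B$ is homogeneous of degree one in each argument, and $B(a,a)=0$. It is a polynomial in $v$, with coefficients built from $a$, $b$ and cumulants. Its quartic part, which is the highest, is
$$
(v,a)(v,b)\left\{\frac{(v,a)^2}{|a|^2}-\frac{(v,b)^2}{|b|^2}\right\}.
$$
Rescale $a=A\mathbf e_i$ and $b=A\mathbf e_j$ so that their last components equal one. They are independent, and both equal $\mathbf e_d+O(\varepsilon)$. Hence $b-a=\varepsilon^p\{u_0+O(\varepsilon)\}$, where $p\ge1$ and $u_0\ne0$ has last component zero. The coefficient of $\varepsilon^p$ in $B(a,b)$ is the derivative of $B(\mathbf e_d,\cdot)$ at $\mathbf e_d$ in the direction $u_0$, evaluated at $\varepsilon=0$. It equals $-2h_d^3\,(u_0\cdot h)$ plus a polynomial of degree at most $3d$. The first term has degree at least $3d+1$, which is again a contradiction.

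Only the pairs $(\mathrm{MM}_i,\mathrm{MM}_j)$ remain. This proves the theorem for $d\ge2$.

### B.3 The case $d=1$

Now $g^{11}=1/D$. The pair $(\mathrm{PM}_1,\mathrm{MM}_1)$ forces $v=0$ on $U$, contrary to $\partial^1v=-1$. For each other pair, (11) says that locally $\chi\log(c^\tau D^\rho)=k(\gamma)$ for some smooth function $k$, with the following exponents.

| Pair | $(\tau,\rho)$ |
|---|---|
| $\mathrm{PM}_\gamma,\ \mathrm{MM}_\gamma$ | $(2,-1)$ |
| $\mathrm{PM}_\gamma,\ \mathrm{PM}_1$ | $(2,1)$ |
| $\mathrm{PM}_\gamma,\ \mathrm{MM}_1$ | $(0,1)$ |
| $\mathrm{MM}_\gamma,\ \mathrm{PM}_1$ and $\mathrm{MM}_\gamma,\ \mathrm{MM}_1$ | $(1,0)$ |

Take any $(\theta_0,\gamma_0)\in U$ with $F'(\gamma_0)\ne0$. Changing the signs of $\theta$ and $F$ if necessary, assume $F'(\gamma_0)>0$. An increasing change of the variable $x$ divides $c$ and $\chi$ by the same function of $\gamma$, so it preserves the form of the identity. We may therefore assume that $\gamma_0=0$ and $F(x)=x$ near $0$. With $T=T_{111}$, (2) gives

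$$
\tau\ell+c\left\{\tau(1+|v|^2)+\rho\,(1-|v|^2+Tv/g^2)\right\}=k(\gamma). \tag{14}
$$

**An exponential limit.** Clear denominators in (14) and apply Lemma 6 with $w=-1$. Put $s=\varepsilon^{-1}+\theta_0+M'(0)$ and $y=\varepsilon z$. Then

$$
E=e^{-z}S,\qquad S=1+\kappa z^2/2+O(\varepsilon^3),\qquad \kappa=\varepsilon^2M''(0),
$$

where $S\in\mathbb R[z][[\varepsilon]]$. Integrating coefficient by coefficient,

$$
Z_\beta=u'_\beta+\varepsilon e^{-z}\int_0^\infty(F^\beta S)(z+t)\,e^{-t}\,dt .
$$

Since $e^{-z}$ is transcendental over $\mathbb C(z)$, we may take the coefficient of $e^{-rz}$ in Lemma 6 and then put $z=0$. It follows that (14) holds at $\gamma=0$ with $\ell=-1/\varepsilon$, when $X/\varepsilon$ has the formal density proportional to $S(t)e^{-t}$ on $t>0$.

Modulo $O(\varepsilon^3)$, the first three cumulants of this density are $1+2\kappa$, $1+6\kappa$ and $2+24\kappa$. To the same order,

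$$
\varepsilon c=1-\kappa,\qquad |v|^2=1-2\kappa,\qquad Tv/g^2=-2-4\kappa .
$$

Thus (14) becomes

$$
(\tau-2\rho)\,\varepsilon^{-1}-4\tau M''(0)\,\varepsilon+O(\varepsilon^2)=k(0).
$$

Hence $\tau=2\rho$, which leaves only the pair $(\mathrm{PM}_\gamma,\mathrm{PM}_1)$. We also get $k(0)=M''(0)=0$. The same argument applies at all nearby points, so $k=0$ and $M$ is affine near $0$.

**The tail.** By shifting $\theta$ and adjusting $\psi$, we may take $M=0$ near $0$. For $\lambda=-\theta\ne0$ and $\gamma$ near $0$,

$$
e^{\psi}=e^{\theta\gamma}/\lambda+R(\theta)
$$

with a function $R$ that does not depend on $\gamma$. For $0\le j\le3$, put

$$
n_j=e^{-\theta\gamma}\int_\gamma^{I_2}(F(x)-\gamma)^je^{\theta F+M}dx=\frac{j!}{\lambda^{j+1}}+e^{-\theta\gamma}r_j(\gamma),\qquad r_j=(\partial_\theta-\gamma)^jR .
$$

For fixed $\theta$, $r_j$ is a polynomial in $\gamma$ of degree at most $j$. The coefficient of $\gamma^3$ in $r_3$ is $-R(\theta)$.

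Identity (14) now reads $Q(n_0,\dots,n_3)=2\lambda$, where $Q=c(3+|v|^2+Tv/g^2)$ and $c=1/n_0$. The function $Q$ is rational and is regular at $n^0=(j!/\lambda^{j+1})_j$. The variable $n_3$ enters only through $T$, so $\partial Q/\partial n_3=cv/(g^2n_0)\ne0$ at $n^0$.

The functions $\gamma$ and $e^{-\theta\gamma}$ are algebraically independent. We may therefore replace $e^{-\theta\gamma}$ by an indeterminate and differentiate at zero. This gives

$$
\sum_{j=0}^3\frac{\partial Q}{\partial n_j}(n^0)\,r_j(\gamma)=0 .
$$

The coefficient of $\gamma^3$ shows that $R(\theta)=0$. Hence $e^\psi=e^{\theta\gamma}/\lambda$ locally. By uniqueness of Laplace transforms, $F(X)-F(\gamma)$ is exponential.

Undoing the possible change of sign, we have the conclusion of (ii) on a dense subset of $U$. The law of $F(X)-F(\gamma)$ is continuous in the parameter and has positive variance, so the conclusion extends to all of $U$. ∎

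## Appendix C. Proof of Theorem 5

We specify the model through its hazard rate $c$, by

$$
q(x;\theta)=c(\theta,x)\,e^{-\int_0^xc(\theta,t)\,dt},\qquad \psi(\theta,\gamma)=-\int_0^\gamma c(\theta,t)\,dt .
$$

The score for $\theta$ is $v(\theta,x)-\int_\gamma^xcv\,dt$. Its mean is zero and its variance is $g$. Let $T$ be its third moment. Differentiating these moments with respect to $\gamma$ gives

$$
\partial_\gamma g=c(g-v^2),\qquad \partial_\gamma T=c(T+3gv-v^3). \tag{15}
$$

The Bartlett identities give $\mathrm E[\partial_\theta^3\log p]=(T-3\partial_\theta g)/2$. Substitute this into (6) and subtract the two equations for $\chi\log\pi$. With $w=v/\sqrt g$, a solution of the first equation solves the second if and only if

$$
\frac{\partial_\gamma c}{c^2}+\frac32w^2+\frac{\partial_\theta w}{2\sqrt g}-\frac{wT}{4g^{3/2}}=0. \tag{16}
$$

Consider the following system for functions $C,\omega,\sigma,K$ of one variable $z$:

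$$
\begin{aligned}
zC'&=zC\omega\sigma,\\
z\omega'&=z\left\{2z\omega\sigma^2/C-3\omega^2\sigma+\omega K/(2\sigma^2)\right\},\\
z\sigma'&=-\sigma+C\sigma(\omega^2-1)/2,\\
zK'&=-3K-C\{K+(3\omega-\omega^3)\sigma^3\}.
\end{aligned}\tag{17}
$$

We use the Briot–Bouquet theorem (Iwasaki et al., 1991, Chapter 4). Let $\mathbf f$ be holomorphic near $(0,\mathbf y_0)$ with $\mathbf f(0,\mathbf y_0)=0$, and suppose that no eigenvalue of $\partial\mathbf f/\partial\mathbf y$ there is a positive integer. Then $z\mathbf y'=\mathbf f(z,\mathbf y)$ has a unique holomorphic solution with $\mathbf y(0)=\mathbf y_0$.

For (17), take $\mathbf y_0=(C,\omega,\sigma,K)=(1,\sqrt3,1,0)$. The right-hand side vanishes at $(0,\mathbf y_0)$, and its Jacobian is lower triangular with diagonal $(0,0,0,-4)$. So a solution exists, and it is real on the real axis by uniqueness. Choose $\delta>0$ so small that it is analytic on $[-\delta,\delta]$ and that $C$, $\omega$, $\sigma$ and $\omega/\sigma-z/C$ exceed $1/2$ there.

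Put $z=\theta e^{-\gamma}$ and $c(\theta,\gamma)=C(z)$. Since $c>1/2$, this defines an oTF on $(-\delta,\delta)\times(0,\infty)$. The first equation of (17) gives $v=e^{-\gamma}\omega\sigma>0$. Hence the hazard rate is strictly increasing in $\theta$, the family is identifiable, and the score is uniformly bounded.

By the last two equations of (17), the functions $e^{-2\gamma}\sigma^2$ and $e^{-3\gamma}K$ are bounded solutions of (15). So are $g$ and $T$. The equation $\partial_\gamma u=cu$ has no nonzero bounded solution on $(0,\infty)$. Applying this first to $g$ and then to $T$ gives

$$
g=e^{-2\gamma}\sigma^2>0,\qquad T=e^{-3\gamma}K,\qquad w=\omega .
$$

The left-hand side of (16) is therefore

$$
-\frac{z\omega\sigma}{C}+\frac32\omega^2+\frac{\omega'}{2\sigma}-\frac{\omega K}{4\sigma^3},
$$

which vanishes by the second equation of (17).

Finally, let $\pi=e^{-\gamma}\varpi(z)$ with $\varpi=(\omega/\sigma-z/C)^{-1}$. This prior is positive, analytic and integrable. It satisfies

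$$
\partial_\gamma\Big(\frac\pi c\Big)+\partial_\theta\Big(\frac{\pi v}g\Big)=e^{-\gamma}\frac{d}{dz}\left\{\varpi\Big(\frac\omega\sigma-\frac zC\Big)\right\}=0 .
$$

So $\pi$ solves the first equation in (6), and by (16) it also solves the second. ∎
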